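# Encoding Boolean circuits in power grid blackout problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the reinforcement plans with which a power network survives a cascade, in the discrete-round DC model of Bienstock and Mattia. For every fixed rational memory parameter, any set accepted by a Boolean circuit is the set of survivable plans on a face of the cube. The network is series-parallel and of linear size, with one generator, one load, one damage scenario and unit reactances. For a memory parameter of order $1/m^2$, we also give $m$-edge networks whose survivable plans cannot be described by fewer than $2^{m-6}$ inequalities in the plan variables. No subset of the cube needs more than $2^{m-1}$.

## 1 Motivation

Reinforcing a power line can cause a blackout. A line that would have failed early stays in service, and then steers power toward lines whose loss matters more. Bienstock and Mattia [4, §3.0.4] gave a small example of this effect while studying how to upgrade a network, at minimum cost, so that it rides out a cascade.

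The effect shapes their cutting-plane algorithm. When a plan fails, one cannot conclude that its subsets fail. They therefore begin with the inequality that excludes only the failed plan, and their main theorem [4, Theorem 3.11] identifies terms that can be deleted from it.

To do much better in general, one would need some structure in the set of survivable plans to take the place of monotonicity. In this paper we show that, in the worst case, this set has essentially no structure beyond the fact that membership can be tested by simulation. This is so even on networks just beyond those where reinforcement is always harmless.

### 1.1 A brief overview of the cascade model

All our networks have one generator $o$, with output range $[0,D]$, and one load $d$, with demand $D$. There are $m$ edges, and parallel edges are allowed. Edge $e$ has reactance $x_e>0$, *conductance* $1/x_e$ and capacity $u_e$. We use the DC model, in which the flows are those of a resistor network carrying $D$ units from $o$ to $d$. If $o$ and $d$ are disconnected, all flows are zero.

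A *plan* is a vector $y\in\{0,1\}^m$. As in the experiments of [4], protecting an edge doubles its capacity, so $e$ has capacity $(1+y_e)u_e$. There is a single scenario, which removes a set $S$ of edges. The model of [4, Procedure 3.6] then reads as follows.

**Procedure 1.1** *CASCADE MODEL*

> **Input:** a network $G$ whose flows $p^0$ satisfy $|p^0|\le u$, a plan $y$, a set $S$, a memory parameter $0<\alpha\le1$, and a number of rounds $R$.
>
> **Initialize:** $G^1=G-S$ and $s^0=|p^0|$.
>
> **For** $r=1,\dots,R-1$ **do**
>
> 1. Let $p^r$ be the flows in $G^r$, and set
> $$s^r=\alpha|p^r|+(1-\alpha)s^{r-1}.\tag{1}$$
> 2. Obtain $G^{r+1}$ from $G^r$ by removing every edge with $s_e^r>(1+y_e)u_e$.
>
> **Output:** $y$ is *survivable* if $o$ and $d$ are connected in $G^R$.

We call $s_e^r$ the *heat* of $e$, and say that the edges removed in Step 2 *trip in round $r$*. By (1), an edge can trip only in a round in which its flow exceeds its capacity.

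The flows are unique and the demand is served either fully or not at all. Hence nothing below depends on the redispatch rule of [4], or on the required fraction $0<\mu\le1$ of the demand.

**Problem 1.2** *Given costs $w_e\in[0,+\infty]$, find a survivable plan of minimum cost.*

We write $\Phi$ for the set of survivable plans. Given a set $I$ of *candidate* edges, $\Phi_I\subseteq\{0,1\}^I$ consists of the survivable plans that protect only candidates. Thus $\mathrm{conv}(\Phi_I)$ is a face of $\mathrm{conv}(\Phi)$.

### 1.2 How a network remembers

**Definition 1.3** *A* line *is an edge from $o$ to $d$. A* fork *consists of a node $v$, two parallel edges $a,b$ from $o$ to $v$, and an edge $c$ from $v$ to $d$. A* fork network *is a union of* branches *that share only $o$ and $d$, each of which is a line, a two-edge path or a fork.*

A branch is *dead* once it no longer connects $o$ to $d$. Let $C^r$ be the sum of the effective conductances of the branches in $G^r$. The angle difference between $o$ and $d$ is then $V^r=D/C^r$. Each edge carries $V^r$ times a *share* that depends only on the state of its own branch. So the branches interact through a single number, which never decreases while the load is served.

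**Lemma 1.4** *If a fork network has no forks, $y\in\Phi$ and $y'\ge y$, then $y'\in\Phi$.*

*Proof.* Suppose that up to round $r$ every branch alive under $y$ is alive under $y'$. Consider a branch alive in round $r$ under $y$. The values $V^1,\dots,V^r$ are no larger under $y'$, and hence neither are the heats in this branch. If it survives round $r$ under $y$, it therefore does so under $y'$. The lemma follows by induction. ■

A fork behaves differently. We call it *whole* if it has all three edges, and *half* if it has lost only $a$. Suppose $a$ is the edge closest to its limit. A moderate rise in $V^r$ trips $a$ alone, which relieves $c$, and the half fork may then last a long time. A sharp rise trips $a$ and $c$ together, and the fork dies. Thus the fork records how the angle difference rose in the past.

### 1.3 This paper

We prove four results.

(a) For any $\alpha$ and any circuit with $N$ gates, there is a fork network with $O(N)$ edges whose survivable plans are exactly those that the circuit accepts on reading the candidates. This persists under 10% errors in all reactances and capacities. The reactances span an exponential range (Section 2).

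(b) For fixed rational $\alpha$, the same set can be obtained as $\Phi_I$ with unit reactances, integer capacities of size $O(N)$, and arbitrarily mild overloads. It follows that predicting a cascade is P-complete. It also follows that Problem 1.2 with unit costs is NP-hard to approximate within $m^{1-\eta}$ on series-parallel networks, for every $\eta>0$ (Section 3).

(c) With a single fork, $\alpha=\Theta(m^{-2})$ and $R$ of order $m^2$, a description of $\Phi$ in the variables $y$ may need $2^{m-6}$ inequalities. On another series-parallel network, $\Omega(2^m/\sqrt m)$ are needed for any given $\alpha$ and $R=3$ (Section 4).

(d) The construction in (b) sets capacities to a relative precision of order $1/N$. Either this or the wide range in (a) is essentially unavoidable on fork networks. If the outcome tolerates constant relative errors in the tripping rule, and $R$ and the reactance ratio are polynomial, then Problem 1.2 can be solved in quasi-polynomial time (Section 5).

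These are worst-case results for the discrete-round model. Our networks depend on $\alpha$, and they use the fact that several edges can trip in one round. We make no claim about the limit $\alpha\to0$ on a fixed network.

### 1.4 Prior work

Non-monotone examples for DC networks appear in [4], [5], [2] and [1]. Bienstock and Verma [5] remark that, in a static attack model, the cardinalities of successful attacks can follow arbitrary patterns. Ba and Savla [1] prove a monotonicity result for parallel lines, close to Lemma 1.4. They also give a five-edge network, containing a fork, whose feasible constant load levels form a disconnected set.

Soltan, Mazauric and Zussman [16] prove hardness results for choosing the worst initial outage. Long chain reactions, such as the one we use as a clock, are constructed in [2] and [16]. We know of no earlier universality result for survivable plans, and no P-completeness result for the DC cascade that follows a given outage.

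Circuits have been embedded in other avalanche models, such as sandpiles [15], where signals travel along the underlying graph. In our networks all signals pass through the one number $V^r$. Universality theorems for other optimization problems are given in [6] and [7]. We borrow the two-rail encoding of a bit from circuit complexity [8]. Our method of counting inequalities goes back to Jeroslow's work on parity [11]; see also [12].

## 2 The first construction

We use circuits in the following form. The gates $1,\dots,N$ are in topological order, and the first $n$ are the inputs. Every other gate is the NOR of one or two earlier gates, joined to it by *wires*. At most two wires leave any gate, and gate $N$ is the output. Any circuit of fan-in two can be put in this form at a constant factor in size, using trees of double negations to copy values.

**Theorem 2.1** *Fix $0<\alpha\le1$. For every circuit $\Gamma$ with $N$ gates there are a fork network with $O(N)$ edges, a one-edge scenario, a set $I$ of $n$ edges and $R_0=O(N)$ such that, for all $R\ge R_0$,*
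$$\Phi=\{y\in\{0,1\}^m:\ \Gamma\text{ accepts }(y_e)_{e\in I}\}.$$
*This remains true if each reactance and each capacity is multiplied by its own factor in $[0.9,1.1]$.*

The idea is to arrange the branches on widely separated levels of reactance. Nearly all power flows on the lowest occupied level, which burns out in one round. A bit is encoded by whether the cascade visits a level or skips it.

### 2.1 The network

Let $\Lambda$ be a large integer depending only on $\alpha$. Add $O(\Lambda)$ gates to the circuit so that $2\Lambda$ wires carry copies of the output. Let $N$ now denote the new number of gates, and let these wires end at a dummy gate $N+1$.

Set $D=1$. An edge *of level $\ell$* has reactance $\Lambda^{2\ell}$. The branches are as follows.

- The scenario edge is a line of level $0$ and capacity $2$.
- An input gate $j$ has a *starter* line of level $3j$ and capacity $\Lambda^{-1}$. It also has a candidate line $e_j$ of level $3j+1$ and capacity $0.7\alpha\Lambda^{-2}$.
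- A NOR gate $j$ has a line $e_j$ of level $3j+1$ and capacity $\Lambda^{-3}$.
- A wire from $j$ to $k$ has a fork. Edges $a$ and $c$ have level $3j+2$, and $b$ has level $3k$. The capacities are $u_a=\Lambda^{-3}$ and $u_b=u_c=\Lambda^{-1}$.

We assign this fork level $3j+2$ when it is whole, and level $3k$ when it is half.

### 2.2 Proof of Theorem 2.1

Fix any plan and any perturbation. A live branch of level $\ell$ has conductance $\Theta(\Lambda^{-2\ell})$, with absolute constants. Each level up to $3N+2$ holds at most two branches, and level $3N+3$ holds at most $2\Lambda$.

Let the *front* $f$ be the lowest level of a live branch. If $f\le3N+2$, the total conductance is $\Theta(\Lambda^{-2f})$, so a branch of level $\ell$ carries $\Theta(\Lambda^{2(f-\ell)})$. In a whole fork, $a$ carries most of this flow.

Initially $f=0$ and all other branches have level at least 3, so $p^0$ is feasible. Afterwards the heat of an edge is at least $\alpha$ times its current flow. For large $\Lambda$, the following therefore hold in each round with $f\le3N+2$, whichever edges are protected.

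(i) Every branch of level $f$ dies.

(ii) In a branch of level $f+1$, an edge of nominal capacity $\Lambda^{-3}$ trips, and one of nominal capacity $\Lambda^{-1}$ does not.

(iii) No edge trips in a branch of level $f+2$ or more.

In particular, the front strictly increases.

The one case not covered is a candidate $e_j$ when $f=3j$. The starter is then the only branch at the front, and the earlier flows on $e_j$ were $O(\Lambda^{-4})$. So the heat of $e_j$ is $(\beta+o(1))\alpha\Lambda^{-2}$ as $\Lambda\to\infty$, for some $\beta\in[9/11,11/9]$. Its capacity is at most $0.77\alpha\Lambda^{-2}$ if unprotected, and at least $1.26\alpha\Lambda^{-2}$ if protected. Hence it trips in this round exactly when it is unprotected.

**Claim.** The front visits level $3j+1$ if and only if gate $j$ has value 1. In that case the forks of the wires leaving $j$ become half. Otherwise they die without becoming half.

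*Proof of the claim.* We use induction on $j$. The only branch of level $3j+1$ is $e_j$, and it reaches the front unless it trips while $f=3j$.

If $j$ is an input, the starter makes the front visit $3j$, and $e_j$ survives that round exactly when it is protected.

If $j$ is a NOR gate, the only possible branches of level $3j$ are half forks of entering wires. By (ii) and (iii), these last until they reach the front. By induction, the front visits $3j$ exactly when some entering wire carries a 1, and then $e_j$ trips by (ii).

Finally, if the front visits $3j+1$, the leaving forks lose only $a$, by (ii). If it does not, they reach the front whole and die. This proves the claim.

By round $3N+1$ no live branch of level at most $3N+2$ remains. If $\Gamma$ rejects, there is no live branch at all. If $\Gamma$ accepts, there are $2\Lambda$ half forks of level $3N+3$. Each carries at most $(11/9+o(1))/(2\Lambda)<0.9\Lambda^{-1}$, so nothing trips again. ■

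## 3 The second construction

The first construction uses extreme reactances and large overloads. We now show that neither is needed.

**Theorem 3.1** *Fix rationals $0<\alpha\le1$ and $0<\varepsilon\le1/10$. From a circuit $\Gamma$ with $N$ gates one can compute, in logarithmic space, a fork network with $O(N)$ edges, a one-edge scenario, a set $I$ of $n$ candidates and $R_0=O(N)$ such that:*

*(a) for every $R\ge R_0$, $\Phi_I$ is the set accepted by $\Gamma$;*

*(b) all reactances equal 1, the capacities are integers of size $O(N)$, and the demand is an integer of size $O(N^2)$;*

*(c) under any plan that protects only candidates, no edge $e$ ever carries more than $(1+\varepsilon)u_e$.*

The network contains a clock, made of lines that trip at a steady rate whatever the plan. Each gate has its own round, in which the total conductance is slightly below schedule if the gate has value 0. Each wire stores this bit in two forks, exactly one of which stays alive. The stored bit thus has no effect on the total conductance until it is read.

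### 3.1 The network

With unit reactances, the conductances and shares are as follows.

| branch | conductance | shares |
|---|---|---|
| line | $1$ | $1$ |
| two-edge path, or half fork | $1/2$ | $1/2$ on both edges |
| whole fork | $2/3$ | $1/3$ on $a$ and $b$, $2/3$ on $c$ |

Let $K=\lceil9/\alpha\rceil$, and choose an integer $T\ge4$ with $(1-\alpha)^{T-2}\le\min\{\alpha/32,\varepsilon\}$. Gate $j$ is evaluated in round $t_j=jT$. Put $L=t_N+1$.

Most edges are declared *due* or *sensing* in some round. Section 3.2 turns these declarations into capacities. Besides the scenario line, the network has the following branches.

- **Clock.** For each $r=1,\dots,L$, there are $K$ lines due in round $r$.
- **Inputs.** Input gate $j$ has a two-edge path. One edge is the candidate, due in round $t_j-1$. The other is due in round $t_j$.
- **Wires.** A wire from $j$ to $k$ has two forks $F_1$ and $F_0$, given in the table below.
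- **Output.** One more fork is built like $F_1$ with $j=N$, except that $b$ is never due.
- **Ballast.** There are $B$ further lines, all with the same capacity.

| fork | $a$ | $c$ | $b$ |
|---|---|---|---|
| $F_1$ | due in $t_j$ | sensing in $t_j$ | due in $t_k-1$ |
| $F_0$ | sensing in $t_j$ | due in $t_j+1$ | due in $t_k$ |

Let $M$ be the total conductance of $G$. Choose $B=O(N)$ so that $M\le(1+\varepsilon/2)B$, and set $D=M^2$. While the ballast is present,
$$M\le V^r\le(1+\varepsilon/2)M.\tag{2}$$
Moreover, for $B\le C\le C'\le M$,
$$C'-C\ \le\ D/C-D/C'\ \le\ \tfrac32(C'-C).\tag{3}$$

For a plan that protects only candidates, the *intended cascade* in rounds $1,\dots,L$ consists of the following trips.

- Each clock line trips when due.
- An unprotected candidate trips when due. If the candidate is protected, the other edge of its path trips when due.
- If gate $j$ has value 1, then $F_1$ loses $a$ in round $t_j$ and $b$ when due, while $F_0$ loses $a$ and $c$ in round $t_j+1$.
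- If gate $j$ has value 0, then $F_1$ loses $a$ and $c$ in round $t_j$, while $F_0$ loses $a$ in round $t_j$ and $b$ when due.

### 3.2 Making the capacities explicit

For $0\le r\le L$ we define a *nominal conductance* $\hat C^r$, which does not depend on the plan. It is the sum of these contributions:

- Each line contributes 1 while it is present in the intended cascade.
- The path of input $j$ contributes $1/2$ for $r\le t_j$.
- A wire from $j$ to $k$ contributes $4/3$ for $r\le t_j$, then $7/6$ for $r=t_j+1$, and $1/2$ for $t_j+2\le r\le t_k$.
- The output fork contributes $2/3$ for $r\le t_N$, and $1/2$ for $r=L$.

Consider the *deficit* $z^r=\hat C^r-C^r$ in the intended cascade. An unprotected input $j$ adds $1/2$ to it in round $t_j$. A wire from $j$ to $k$ adds $1/2$ in round $t_k$ if it carries 1, and $2/3$ in round $t_j+1$ if it carries 0. The output fork may add $1/2$ in round $L$. There are no other terms. Therefore
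$$0\le z^r\le\tfrac43,\qquad z^r=0\ \text{ unless } r\in\{t_j,t_j+1\}\text{ for some }j,\tag{4}$$
$$z^{t_j}=0\ \text{ if gate } j \text{ has value }1,\qquad z^{t_j}\ge\tfrac12\ \text{ otherwise.}\tag{5}$$

Put $\hat V^r=D/\hat C^r$. The *nominal share* $\phi_e^r$ of an edge is its share in $G$, with one exception: edge $b$ of a wire leaving $j$ has nominal share $1/2$ for $r>t_j$. The *nominal heat* $\hat s_e^r$ is obtained from (1) with flows $\phi_e^r\hat V^r$, starting at $\hat s_e^0=s_e^0$.

Nominal shares are nondecreasing in $r$ and at least $1/3$. The nominal conductance drops by 1 at $r=1$, and by at least $K$ in each later round. By (3), nominal flows rise by at least $1/3$ and $K/3$, respectively. The increments of the heat satisfy (1) with the increments of the flow as input, so
$$\hat s_e^1-\hat s_e^0\ge\alpha/3,\qquad \hat s_e^r-\hat s_e^{r-1}\ge\alpha K/3\ge3\quad(2\le r\le L).\tag{6}$$

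The capacities may now be any numbers in the following ranges.

| edge | capacity |
|---|---|
| due in round $\tau$ | $[\hat s_e^\tau-\alpha/8,\ \hat s_e^\tau-\alpha/16]$ |
| sensing in round $\tau$ | $[\hat s_e^\tau+\alpha/16,\ \hat s_e^\tau+\alpha/8]$ |
| ballast (common value $U$) | $[D/(B+\frac12),\ D/B-\frac14]$ |
| scenario line, and $b$ in the output fork | $M$ |

By (3), the ballast range has length at least $1/4$. Every capacity is at least the initial flow; for due and sensing edges this follows from (6).

### 3.3 Proof of Theorem 3.1

**Claim.** The cascade is the intended one in rounds $1,\dots,L$.

*Proof of the claim.* Suppose $G^1,\dots,G^r$ are as intended. Call an edge *regular* if its share has equalled its nominal share in all rounds up to $r$. For such an edge,
$$s_e^r-\hat s_e^r=\alpha\sum_{i=1}^r(1-\alpha)^{r-i}\phi_e^i\,(V^i-\hat V^i).$$
By (3) and (4), $z^i\le V^i-\hat V^i\le\frac32z^i\le2$. Hence
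$$0\le s_e^r-\hat s_e^r\le2.\tag{7}$$

When $r=t_j$ we can say more. If gate $j$ has value 0, then (5) shows that the last term of the sum alone gives
$$s_e^r-\hat s_e^r\ge\alpha/6.\tag{8}$$
If gate $j$ has value 1, the last $T-1$ deficits vanish, and
$$s_e^r-\hat s_e^r\le2(1-\alpha)^{T-1}\le\alpha/16.\tag{9}$$

Consider a regular unprotected edge that is due or sensing in round $\tau$. By (6) and (7), it does not trip if $r<\tau$. If it is due and $r=\tau$, it trips by (7). If it is sensing and $r=\tau=t_j$, then by (8) and (9) it trips exactly when gate $j$ has value 0. If it is sensing and $r=\tau+1$, it trips by (6) and (7). All of this is as intended.

It remains to check that none of the other edges trips.

- Edges of dead branches carry no flow.
- Edge $c$ of a half fork carries $V^r/2<2M/3\le u_c$, by (2).
- Edge $b$ of an $F_0$ that is still whole in round $t_j+1$ has less than its nominal share. The upper bound in (7) still applies, and $b$ is not yet due.
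- Protected candidates, and $b$ in the output fork, have capacity at least $M>V^r/2$.
- Some clock line is still present, so each ballast line carries at most $D/(B+1)<U$.

This proves the claim.

If $\Gamma$ accepts, the live branches after round $L$ are the ballast and the half output fork. Then $V^r=D/(B+\frac12)\le U$, and nothing trips again.

If $\Gamma$ rejects, only the ballast is alive, and each of its lines carries $D/B\ge U+\frac14$. By (1), this flow would raise the heat above $U+\frac18$ within $O(\log M)$ rounds. The ballast lines have identical histories, so they trip together by then. This proves (a), with $R_0=L+O(\log M)$.

For (c), first consider an edge other than a $b$. Its share never increases and its capacity is at least its initial flow, so (2) gives the bound. Edge $b$ of the output fork is never overloaded. Edge $b$ of a wire leaving $j$ carries at most $(1+\varepsilon/2)M/2$, and
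$$u_b\ \ge\ \hat s_b^{\,t_j+T-2}\ \ge\ \frac M2-(1-\alpha)^{T-2}\frac M6\ \ge\ \Big(1-\frac\varepsilon3\Big)\frac M2 .$$
The ratio of flow to capacity is therefore at most $1+\varepsilon$.

For (b), let $q=\lceil100/\alpha\rceil$. Compute the midpoint of each range to within $\alpha/100$, and round it to the nearest multiple of $1/q$. The result lies in the range. Since $6M$ is an integer, multiplying all capacities and the demand by $36q$ makes them integers, without changing the cascade. The recursion (1) does not amplify errors, so $O(\log N)$ bits suffice throughout, and the construction takes logarithmic space. ■

### 3.4 Why the problem is difficult

We use three known results.

- Evaluating a Boolean circuit is P-complete [13].
- Under the Exponential Time Hypothesis (ETH), 3-SAT with $N$ variables and clauses has no $2^{o(N)}$ algorithm [10].
- There are $n$-node graphs of bounded degree whose stable set polytopes require extended formulations of size $2^{\Omega(n/\log n)}$ [9].

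**Corollary 3.2** *Fix a rational $0<\alpha\le1$. The following hold for series-parallel networks with unit reactances, polynomially bounded integer data, a one-edge scenario and $R=O(m)$.*

*(a) Deciding whether a given plan is survivable is P-complete.*

*(b) With costs in $\{1,+\infty\}$, deciding whether a survivable plan of finite cost exists is NP-complete. Under ETH it has no $2^{o(m)}$ algorithm.*

*(c) There are instances for which every linear extended formulation of $\mathrm{conv}(\Phi)$ has size $2^{\Omega(m/\log m)}$.*

*(d) If all edges cost 1 and protecting all of them is survivable, Problem 1.2 is NP-hard to approximate within $m^{1-\eta}$, for every fixed $0<\eta<1$.*

*Proof.* A cascade can be simulated in polynomial time, so (a) and (b) follow from Theorem 3.1. For (c), the stable sets of a bounded-degree graph are accepted by a circuit of size $O(n)$. Its stable set polytope is therefore a face of some $\mathrm{conv}(\Phi)$ with $m=O(n)$.

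For (d), take the network of Theorem 3.1 and replace each edge by a path of $\ell=N^{\lceil3/\eta\rceil}$ copies. This leaves the flows unchanged. The scenario removes one copy of the scenario line. In the path of a candidate, double the capacity of all copies but one, and regard that one as the candidate.

A plan with fewer than $\ell$ edges leaves an unprotected copy in every other path. Each path then breaks exactly when the original edge would trip, so the plan is survivable exactly when $\Gamma$ accepts its restriction to the candidates. Hence the optimum is at most $n$ if $\Gamma$ is satisfiable, and at least $\ell$ otherwise. As $m=O(N\ell)$, we have $n\,m^{1-\eta}<\ell$ for large $N$.

Finally, if every edge is protected then the flows of round 1 are within capacity, by Theorem 3.1(c), so nothing ever trips. ■

The exponent in (d) cannot be improved. Testing the empty plan, and otherwise protecting every edge, is an $m$-approximation.

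## 4 How many cutting planes are needed

The algorithm of [4] collects inequalities valid for $\Phi$. Say that a system $Ay\ge b$ *describes* $\Phi$ if its 0/1 solutions are exactly $\Phi$.

Every subset of $\{0,1\}^m$ is described by at most $2^{m-1}$ inequalities [11]. Indeed, split the cube into pairs that differ in the last coordinate. One inequality can remove either or both points of a pair, and nothing else. For lower bounds we use the following standard observation.

**Lemma 4.1** *Let $Y$ be a set of plans outside $\Phi$, such that the sum of any two distinct members of $Y$ is also a sum of two members of $\Phi$. Then an inequality valid for $\Phi$ cuts off at most one member of $Y$.*

*Proof.* If it cut off two, it would cut off their midpoint, which lies in $\mathrm{conv}(\Phi)$. ■

In this section we consider plans that protect only candidates, and $k$ denotes the number protected.

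### 4.1 An example with three rounds

When $R=2$ reinforcement is harmless, because the heats in round 1 do not depend on the plan. One more round changes this completely.

Take any $\alpha$, any $n\ge2$, and unit reactances. Join $o$ to a node $v$ by $n$ candidates and one edge of capacity $D$. Join $v$ to $d$ by an edge $c$. Add two lines $g$ and $g'$, and a scenario line of capacity $D$. Thus $m=n+5$. The candidates and $g'$ have capacities equal to their initial flows.

The scenario raises all remaining flows by a factor strictly between 1 and 2. So $g'$ and the unprotected candidates trip in round 1, and the protected candidates do not. In round 2 the flows on $c$ and $g$ are
$$\frac{k+1}{2k+3}\,D\ \ge\ \frac D3\qquad\text{and}\qquad\frac{k+2}{2k+3}\,D\ >\ \frac D2 .$$
The first increases with $k$ and the second decreases. The earlier flows on these edges were below $D/3$ and $D/2$, respectively.

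Put $h=\lfloor n/2\rfloor$. Let $u_c$ be the value of $s_c^2$ for $k=h-1$, and let $u_g$ be the value of $s_g^2$ for $k=h+1$. Neither edge trips in round 1. In round 2, $c$ trips exactly when $k\ge h$, and $g$ trips exactly when $k\le h$. For $R=3$, therefore, $\Phi_I$ consists of the plans with $k\ne h$.

The union and the intersection of two distinct $h$-sets are both survivable. By Lemma 4.1, describing $\Phi$ takes at least $\binom nh=\Omega(2^m/\sqrt m)$ inequalities.

### 4.2 Parity from thermal memory

The factor $\sqrt m$ can be removed. We arrange that each protected candidate delays the overheating of a fork by half a round. Whether two edges of the fork trip together then depends on the parity of $k$.

**Theorem 4.2** *For each $n\ge2$ there are a fork network with $m=n+5$ edges, a one-edge scenario, $n$ candidates, $\alpha=\Theta(n^{-2})$ and $R_0=O(n^2)$ such that, for all $R\ge R_0$, $\Phi_I$ consists of the plans with $k$ odd. Any system that describes $\Phi$ has at least $2^{m-6}$ inequalities.*

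*Proof.* Let $M=An^2$, where $A$ is a large absolute integer constant. The constants hidden in the error terms below do not depend on $A$. Set $D=M$ and $\alpha=8/M$. Define
$$v(k)=\frac M{M+k},\qquad \omega=\frac34+\alpha\Big(v(n)-\frac34\Big)=\frac34+O(1/M).$$
Let $J$ be the least integer with $(1-\alpha)^J\le1/2$. For $\xi\in\{1/4,3/4\}$ put
$$\lambda_\xi=1-(1-\omega)(1-\alpha)^J(1-\xi\alpha)=\frac78+O(1/M).$$

The network has $n+2$ lines and one fork.

| edge | conductance | capacity |
|---|---|---|
| each candidate line | $1$ | $3/4$ |
| scenario line | $M/3-n$ | $M$ |
| ballast line | $2M/3$ | $3M/4$ |
| $a$ | $M/2$ | $M\lambda_{1/4}/6$ |
| $b$ | $M/2$ | $M$ |
| $c$ | $M/2$ | $M\lambda_{3/4}/3$ |

The whole fork has conductance $M/3$, with share $M/6$ on $a$ and $M/3$ on $c$. Thus $V^0=3/4$, the initial flows are feasible, and $V^1=v(n)$. Exactly the unprotected candidates trip in round 1. From round 2 on, while the fork is whole, $V^r=v(k)\le1$, and only $a$ and $c$ can trip.

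For both $a$ and $c$, heat divided by share equals
$$v(k)-(1-\alpha)^{r-1}\big(v(k)-\omega\big)\qquad(r\ge1).$$
This exceeds $\lambda_\xi$ exactly when $r-1>\tau_\xi(k)$, where
$$\tau_\xi(k)=\frac{1}{-\ln(1-\alpha)}\,\ln\frac{v(k)-\omega}{v(k)-\lambda_\xi}.$$
By the choice of $\lambda_\xi$, we have $\tau_\xi(0)=J+\xi+O(1/M)$. For real $0\le k\le n$,
$$\tau_\xi'(k)=\frac{M/(M+k)^2}{-\ln(1-\alpha)}\left(\frac1{v(k)-\lambda_\xi}-\frac1{v(k)-\omega}\right)=\frac{8-4}{8}+O(n/M).$$
Hence, when $A$ is large,
$$\big|\tau_\xi(k)-(J+\xi+k/2)\big|<1/4\qquad(0\le k\le n).\tag{10}$$

Suppose $k$ is odd. By (10), an integer lies strictly between $\tau_{1/4}(k)$ and $\tau_{3/4}(k)$, so $a$ trips alone. The half fork has conductance $M/4$, and from then on $V^r\le12/11$. The fork carries at most $3M/11$, which is below $u_c=7M/24+O(1)$. The ballast carries at most $8M/11<3M/4$, and each protected candidate at most $12/11<3/2$. Nothing trips again.

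Suppose $k$ is even. By (10), $\tau_{1/4}(k)$ and $\tau_{3/4}(k)$ have the same integer part, so $a$ and $c$ trip together, within $O(M)$ rounds. The ballast then carries at least $0.9M$ and trips within $O(1/\alpha)$ more rounds. The protected candidates, if any, then carry $M/k\ge3$ each, and they too trip within $O(1/\alpha)$ rounds. This proves the first statement.

Now take two distinct even plans, and flip in both a coordinate where they differ. This gives two odd plans with the same sum. So Lemma 4.1 applies to the $2^{n-1}=2^{m-6}$ even plans. ■

Flipping any candidate in an even plan makes it survivable. A valid inequality that cuts off this plan must therefore involve all $n$ candidates. On this network no strengthening of [4, Theorem 3.11] can delete more than five of the $m$ terms of the trivial inequality [4, (31)].

## 5 The stable problem

One may wish to consider only instances whose outcome does not depend on borderline overloads. Tripping rules with a tolerance band appear in [3] and [2], and the following definition is in the spirit of the stable instances of [14].

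**Definition 5.1** *Let $0<\delta\le1$. A $\delta$-cascade is a run of Procedure 1.1 in which, in each round, any of the edges with*
$$(1+y_e)u_e<s_e^r\le(1+\delta)(1+y_e)u_e$$
*may be kept. An instance is $\delta$-stable if, for each plan of finite cost, all $\delta$-cascades agree on whether the plan is survivable.*

Let $\kappa$ be the ratio of the largest reactance to the smallest, and put $\rho=\delta^{-1}\log(m\kappa)$.

**Theorem 5.2** *Given $\delta$, Problem 1.2 on $\delta$-stable fork networks with one scenario can be solved in time $(R+1)^{O(\rho\log m)}$ times a polynomial in the input size. Under ETH, $\rho$ cannot be replaced by $\rho^{1-\eta}$ for any fixed $\eta>0$. This holds even when $\delta=1/10$, and also when $\kappa=1$.*

*Proof.* Place the branches at the leaves of a binary tree of height $H\le\lceil\log_2m\rceil$, and put $\zeta=\delta/(2H+2)$. Given the states of the branches, label each leaf with its conductance, and each inner node with the sum of the labels of its children. Every nonzero label is rounded up to an integer power of $1+\zeta$ as it is computed.

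The root label $\tilde C$ satisfies
$$C\le\tilde C\le(1+\zeta)^{H+1}C\le(1+\delta)C .$$
A nonzero label lies between $1/(2x_{\max})$ and $2m/x_{\min}$. So there are $Q=O(\rho\log m)$ possible labels.

Run the cascade with $D/\tilde C^r$ in place of $V^r$ for $r\ge1$. The computed heats $\tilde s$ and the true heats $s$ along the same sequence of networks satisfy $\tilde s\le s\le(1+\delta)\tilde s$. This *rounded cascade* is therefore a $\delta$-cascade, and by stability it decides survival correctly.

The *profile* of a tree node is its sequence of labels in rounds $1,\dots,R$. Profiles are nonincreasing, so there are at most $(R+1)^Q$ of them.

Guess a root profile $\pi$ with nonzero last entry, and use it to fix the angle differences. The profile of a leaf then depends only on the variables $y_e$ of its branch, of which there are at most three. The profile of an inner node is determined by those of its children. The rounded cascade of a plan has root profile $\pi$ exactly when this bottom-up evaluation returns $\pi$. This follows by induction on $r$, since the labels in round $r$ depend only on earlier angle differences.

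For each $\pi$, we compute bottom-up the least cost of obtaining each profile at each node, and read off the entry for $\pi$ at the root. Minimizing over $\pi$ solves the problem in the stated time.

For the lower bound, apply our two constructions to a 3-SAT formula of size $N$, with infinite costs outside $I$.

In Section 2, with unperturbed data, every heat that exceeds a capacity does so by a factor greater than $1.1$. That instance is thus $1/10$-stable, and $\log\kappa=O(N)$.

In Section 3 we have $\kappa=1$. Before scaling, all capacities are at most $2M$, and every trip up to round $L$ has a margin of at least $\alpha/24$. With $\delta=\alpha/(50M)$, all $\delta$-cascades therefore agree up to round $L$. If $\Gamma$ accepts, no edge is overloaded afterwards. If $\Gamma$ rejects, any ballast line still present reaches heat $U+\frac18>(1+\delta)U$ within the $O(\log M)$ rounds allowed, since earlier trips only increase its flow. So this instance is $\delta$-stable.

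In both cases $m$ and $R$ are $O(N)$, and $\rho=O(N\log N)$. The faster algorithm would solve 3-SAT in time $2^{o(N)}$. ■

In particular, unless NP has quasi-polynomial algorithms, no polynomial-time encoding of circuits by fork networks can have constant $\delta$ together with polynomial $\kappa$ and $R$. We do not know whether Theorem 5.2 extends to all series-parallel networks.
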